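\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[nameinlink]{cleveref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Frequency Counts in Reversible Markov Chains:\\ Reduction to IID without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The missing mass, the number of unseen symbols and the Good--Turing statistics are functions of how often each symbol occurs in a sample. Their theory was built for IID sources, and Skorski (2020) proposed to treat Markov chains by reduction to that case.

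The known reductions lose a factor such as the mixing time or the hitting time of large sets. They say nothing about runs shorter than this time.

We give a reduction for reversible chains which loses no such factor. The results are a) a coupling of $n$ steps of any stationary reversible chain on $m$ states with $n$ IID draws from a random distribution, under which each additive Lipschitz statistic of the counts agrees up to $O(n^{3/4}\log^{1/4}m)$; b) as consequences, the frequency profile of a reversible run is close to that of an IID sample, and Chao's lower bound on the number of unseen symbols is valid for random walk on every graph; c) a sub-Gaussian lower tail for the missing mass, with the optimal center, which depends on neither the mixing time nor the number of states.
\end{abstract}

\section{Introduction}

\subsection{Missing Mass and Frequency Counts}

Given a sample $X_1,\ldots,X_n$ from $\{1,\ldots,m\}$, let $N_x$ be the number of occurrences of $x$, and let $f_r$ be the number of symbols with $N_x=r$. For a source with stationary distribution $\pi$,
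\[
\textsc{MissingMass}=\sum_x\pi(x)\one\{N_x=0\}.
\]
For IID sources this quantity is sub-Gaussian at scale $n^{-1/2}$~\cite{MO,BK}. Skorski~\cite{Sk20} approached its upper tail for Markov chains by comparison with an IID problem, slowed down by the hitting time $T$ of large sets, and pointed out the difficulty of lower bounds. It can be estimated with squared error $t_{\rm mix}/n$ up to a logarithm~\cite{PMT}. The logarithm was removed in~\cite{Sk26}, which also bounds the variance by $O(t_{\rm mix}/n)$. The whole vector of counts has been coupled with IID counts when the transition kernel is uniformly close to $\pi$~\cite{BGP}.

Among results with no mixing assumption, the closest we know concern the single event $f_0=0$: random walk on a simple graph is exponentially unlikely to cover it in linear time~\cite{BGM,DK}.

\subsection{Outline for IID}

For an IID source $\mu$, the count $N_x$ is roughly Poisson with mean $n\mu(x)$. No choice of $\mu$ removes this noise, so the counts obey universal inequalities. For example, $\E f_r=\binom nr\sum_x\mu(x)^r(1-\mu(x))^{n-r}$, and Cauchy--Schwarz gives
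\begin{equation}\label{eq:chao}
2\,\E f_0\cdot\E f_2\geqslant\tfrac{n-1}{n}(\E f_1)^2 .
\end{equation}
This is the basis of Chao's lower bound on the number of unseen symbols~\cite{Chao}.

Memory can remove the noise. The deterministic rotation on $m=n$ states has $f_0=0$, while every IID source on these states has $\E f_0\geqslant n/4$.

\subsection{Our Result - Reversible Chains}

Throughout, $X$ is an irreducible chain on $m\geqslant2$ states with transition matrix $P$, and $n\geqslant2$. Unless stated otherwise, $X_1\sim\pi$. The letters $c,C$ denote positive absolute constants. An \emph{additive statistic} is a function
\[
h(N)=\sum_xh_x(N_x),\qquad |h_x(r+1)-h_x(r)|\leqslant1 .
\]
Each $f_r$ is an example. The program of~\cite{Sk20} suggests the following question.
\begin{quote}
\textbf{Problem}: Can the counts of a Markov chain be reduced to those of an IID source before the chain has mixed?
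\end{quote}
By the example above, some assumption is needed. We show that reversibility, $\pi(x)P(x,y)=\pi(y)P(y,x)$, is enough.

\begin{theorem}[Reduction to an IID Source]\label{thm:main}
Let $X$ be reversible and $0<\epsilon\leqslant1$. One can construct, jointly with $X$, a random distribution $\mu$ on the states and variables $Y_1,\ldots,Y_n$ that are IID with law $\mu$ given $(X,\mu)$, with the following property. If $N$ and $N'$ are the counts of $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$, then for every additive statistic $h$
\begin{equation}\label{eq:main}
\Pr\big[|h(N)-h(N')|>\epsilon n\big]\leqslant C\e^{-c\epsilon^4n/\log m}.
\end{equation}
\end{theorem}

\begin{remark}[The Source $\mu$]
Neither obvious candidate works when $m\gtrsim n$. The choice $\mu=\pi$ fails for lazy chains. The empirical distribution fails even for IID data, as resampling misses about a fraction $1/\e$ of the singletons. The theorem says that the counts of a reversible chain already contain Poisson noise, which can be taken out and drawn afresh. It is informative whenever $\log m=o(n)$.
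\end{remark}

For the lower tail of the missing mass, a second argument gives the IID exponent and removes $m$. For a probability vector $w$ let
\[
M_w=\sum_xw(x)\one\{N_x=0\},\quad
M^*_w=\min_\mu\sum_xw(x)\e^{-n\mu(x)} .
\]
Thus $M_\pi=\textsc{MissingMass}$, and $M_w^*$ is the mean achieved by the best Poissonized IID source.

\begin{theorem}[Lower Tail without Mixing]\label{thm:tail}
Let $X$ be reversible. For every probability vector $w$ and every $\epsilon>0$,
\[
\Pr[M_w\leqslant M_w^*-\epsilon]\leqslant n\,\e^{-cn\epsilon^2}.
\]
\end{theorem}

\begin{remark}[Other Starting Points]\label{rem:start}
Conditioning on $X_1=x$ multiplies these bounds by at most $1/\pi(x)$. For simple random walk on a connected simple graph this factor is at most $m^2$.
\end{remark}

\subsection{Discussion and Applications}

The statements below are proved in \Cref{sec:apps}.

\subsubsection{Transfer of IID Inequalities}
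Let $\bar h(\mu)$ be the mean of $h$ under $n$ IID draws from $\mu$.

\begin{corollary}[Transfer Principle]\label{cor:transfer}
In \Cref{thm:main}, each additive statistic satisfies $|h(N)-\bar h(\mu)|\leqslant2\epsilon n$ with probability at least $1-C\e^{-c\epsilon^4n/\log m}$. In particular, if $\bar h\geqslant0$ for all IID sources, then $h(N)\geqslant-2\epsilon n$ with this probability for all reversible chains.
\end{corollary}

\subsubsection{Frequency Profiles}
Write $N^\downarrow$ for the counts in decreasing order. This vector carries the same information as $(f_r)_{r\geqslant0}$.

\begin{corollary}[Reversible Profiles are IID Profiles]\label{cor:profile}
For a reversible chain and a suitable $\epsilon$ in \Cref{thm:main}, with probability at least $1-1/n$
\[
\|N^\downarrow-N'^{\downarrow}\|_1\leqslant Cn^{4/5}(\log m\log n)^{1/5}.
\]
\end{corollary}

IID sources are reversible, so to this accuracy the two classes produce the same profiles.

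\subsubsection{Counting Unseen States}
Mixing assumptions are hard to check on an unknown network. The following confidence bound is computed from the run alone.

\begin{corollary}[Chao's Bound on Every Graph]\label{cor:chao}
Let $X$ be a stationary reversible chain, or simple random walk on a connected simple graph from any vertex. With $\Delta=Cn^{3/4}\sqrt{\log n}$, with probability at least $1-1/n$
\[
f_0\geqslant\frac{n-1}{n}\cdot\frac{(f_1-\Delta)_+^2}{2(f_2+\Delta)}-\Delta .
\]
\end{corollary}

\subsubsection{Missing Mass}
The upper tail studied in~\cite{Sk20} must involve a parameter like $T$, since a chain can stay trapped. \Cref{thm:tail} needs no such parameter below $M_\pi^*$. This center is optimal for every $\pi$.

\begin{proposition}[Optimality of the Center]\label{prop:center}
For $n\geqslant C$ and every positive $\pi$ there is a reversible chain with stationary distribution $\pi$ and
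\[
\Pr[M_\pi\leqslant M_\pi^*+5n^{-1/4}]\geqslant\exp(-Cn^{1/4}\log^2n).
\]
\end{proposition}

Hence, for large $n$, \Cref{thm:tail} fails if its center is raised by $6n^{-1/4}$. For uniform $w$ the theorem says that $tm$ steps leave at least a fraction $\e^{-t}-\epsilon$ of the states unseen, for any fixed $t>0$, up to an exponentially small probability. With \Cref{rem:start} this recovers the theorem of Dubroff and Kahn~\cite{DK}.

\section{Preliminaries}

\subsection{Green Functions}
By reversibility $S(x,y)=\sqrt{\pi(x)/\pi(y)}\,P(x,y)$ is symmetric, and $-I\preceq S\preceq I$.

Let $K$ be a symmetric matrix with nonnegative entries and norm less than $1$. A path $\gamma=(x_1,\ldots,x_j)$, $j\geqslant1$, has length $j$ and weight $K(\gamma)=\prod_{i<j}K(x_i,x_{i+1})$. The paths from $a$ to $b$ have total weight $G(a,b)$, where $G=(I-K)^{-1}$. Decomposing at the first entrance to a set $J$ shows that those which meet $J$ have total weight
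\begin{equation}\label{eq:meet}
G_{aJ}(G_{JJ})^{-1}G_{Jb}.
\end{equation}

\subsection{Unbounded Differences}
We use a standard symmetrization, as in~\cite{Kon}. Geometric variables take values in $\{1,2,\ldots\}$.

\begin{proposition}[Random Differences]\label{prop:diff}
Let $\xi_i$ be finitely many independent random objects with integrable sizes $|\xi_i|\geqslant0$. Suppose that $\Phi$ changes by at most $|\xi_i|+|\xi_i'|$ when $\xi_i$ is replaced by $\xi_i'$. Then
\[
\E\e^{\theta(\Phi-\E\Phi)}\leqslant\prod_i\E\cosh(2\theta|\xi_i|).
\]
If $\ell$ is geometric with mean $L$ and $|\theta|\leqslant1/(4L)$, then $\E\cosh(2\theta\ell)\leqslant1+16\theta^2L^2$.
\end{proposition}
\begin{proof}
Given the past, the $i$-th Doob difference is $\psi(\xi_i)-\E\psi(\xi_i')$, where $\xi_i'$ is an independent copy and $|\psi(\xi_i)-\psi(\xi_i')|\leqslant|\xi_i|+|\xi_i'|$. By Jensen's inequality and symmetry its exponential moment is at most $\E\cosh(\theta|\xi_i|+\theta|\xi_i'|)\leqslant\E\cosh(2\theta|\xi_i|)$. For the second claim, $\E\e^{\ell/(2L)}=(L\e^{-1/(2L)}-L+1)^{-1}\leqslant2$, and $\cosh(ty)-1\leqslant t^2(\cosh y-1)$ for $|t|\leqslant1$.
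\end{proof}

\subsection{Gaussian H\"older Inequality}
\begin{proposition}[{\cite[Theorem 1]{CDP}}]\label{prop:holder}
Let $\xi$ be a centered Gaussian vector whose covariance $\Sigma$ has positive diagonal and satisfies $\Sigma\preceq\diag(p_x\Sigma_{xx})$. For nonnegative measurable $F_x$,
\[
\E\prod_xF_x(\xi_x)\leqslant\prod_x\big(\E F_x(\xi_x)^{p_x}\big)^{1/p_x}.
\]
\end{proposition}

\section{Proofs}

\subsection{Counts in a Bridge}

We will cut the run into blocks of geometric length. Given their endpoints, the blocks are independent. The number of visits of one block to $x$ is a Poisson mixture, up to an error controlled by the \emph{net current} of the block through $x$. A reversible block of length $L$ typically carries a total net current of only $O(\sqrt{L\log m})$. So $L$ has to exceed $\log m$, and need not reach the mixing time.

Fix $L\geqslant2$, and put $K=(1-1/L)S$, $G=(I-K)^{-1}$ and $g(x)=G(x,x)-1$. All entries of $G$ are positive, and $0<g(x)\leqslant L-1$. The \emph{bridge} from $a$ to $b$ is the random path from $a$ to $b$ with law $K(\gamma)/G(a,b)$. Its expected numbers of visits to $x$ and of steps from $x$ to $y$ are
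\begin{align*}
t(x)&=G(a,x)G(x,b)/G(a,b),\\
F(x,y)&=G(a,x)K(x,y)G(y,b)/G(a,b).
\end{align*}

\begin{lemma}[Poisson Mixture]\label{lem:mix}
Fix $x$, and write $t=t(x)$, $g=g(x)$, $t'=\min(t,g)$. Let $\Lambda$ be exponential with mean $g$ with probability $t'/g$, and zero otherwise. Let $Z$ be Poisson with mean $\Lambda$. Then $Z$ is geometric with mean $1+g$ with probability $t'/(1+g)$, and zero otherwise. It can be coupled with the number $V$ of visits of the bridge to $x$ so that $\E|V-Z|=(t-g)_+$.
\end{lemma}
\begin{proof}
The first-return loops at $x$ have total weight $g/(1+g)$. Decomposing the bridge at its visits to $x$ gives
\[
\Pr[V=r]=\frac{t\,g^{r-1}}{(1+g)^{r+1}},\qquad r\geqslant1.
\]
Integrating the Poisson probabilities gives the same formula for $Z$, with $t'$ in place of $t$. So we may take $Z=V$ with probability $t'/t$, independently of $V$, and $Z=0$ otherwise.
\end{proof}

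The next lemma is the key step. It says that the expected number of visits to $x$ can exceed the expected number $g(x)$ of returns only if the bridge ends at $x$ or has a preferred direction there.

\begin{lemma}[Excess Visits vs Net Current]\label{lem:current}
For every $x$,
\[
t(x)-g(x)\leqslant2\cdot\one\{x=b\}+2\sum_y\big(F(x,y)-F(y,x)\big)_+ .
\]
\end{lemma}
\begin{proof}
Let $u=G(\cdot,a)$ and $v=G(\cdot,b)$, so that $(I-K)u=\delta_a$ and $(I-K)v=\delta_b$. Choose $s>0$ with $su(x)=v(x)/s$, and set $\omega=\min(su,v/s)$ pointwise. Since $Ku\leqslant u$ and $Kv\leqslant v$, we have $(I-K)\omega\geqslant0$. By symmetry of $K$,
\[
\langle\omega,(I-K)\omega\rangle\leqslant\langle su,(I-K)\omega\rangle=s\omega(a)\leqslant G(a,b).
\]
Cauchy--Schwarz and $KGK=G-I-K$ now give
\[
(K\omega)(x)^2\leqslant(KGK)(x,x)\,\langle\omega,G^{-1}\omega\rangle\leqslant g(x)G(a,b).
\]
By the choice of $s$, we have $\omega(x)^2=t(x)G(a,b)$ and $\omega(x)\omega(y)=\min\{u(x)v(y),u(y)v(x)\}$. Hence
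\begin{align*}
\sum_y\min\{F(x,y),F(y,x)\}&=\frac{\omega(x)(K\omega)(x)}{G(a,b)}\\
&\leqslant\sqrt{t(x)g(x)}\leqslant\frac{t(x)+g(x)}2 .
\end{align*}
Subtract this from $\sum_yF(x,y)=t(x)-\one\{x=b\}$.
\end{proof}

The total current is bounded by a telescoping argument, in the spirit of the Varopoulos--Carne inequality~\cite{Carne,Peyre}.

\begin{lemma}[Total Excess]\label{lem:total}
Let $\bar\ell=\sum_xt(x)$ be the expected length of the bridge, and $D(a,b)=\log\frac{G(a,a)G(b,b)}{G(a,b)^2}$. Then
\[
\sum_x(t(x)-g(x))_+\leqslant2+\sqrt{2\bar\ell D(a,b)} .
\]
\end{lemma}
\begin{proof}
Put $\phi=\log(v/u)$, with $u,v$ as above. If $K(x,y)>0$ then $\log\frac{F(x,y)}{F(y,x)}=\phi(y)-\phi(x)$. These increments telescope along the bridge, so
\[
\sum_{x,y}F(x,y)\log\frac{F(x,y)}{F(y,x)}=\phi(b)-\phi(a)=D(a,b).
\]
For $\alpha,\beta>0$ we have $(\alpha-\beta)^2\leqslant\frac{\alpha+\beta}2(\alpha-\beta)\log\frac\alpha\beta$. Cauchy--Schwarz over unordered pairs therefore gives
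\[
\sum_{\{x,y\}}|F(x,y)-F(y,x)|\leqslant\sqrt{\bar\ell D(a,b)/2}.
\]
Now sum \Cref{lem:current} over the states with $t(x)>g(x)$.
\end{proof}

\subsection{Combining the Bridges}

\begin{proof}[Proof of \Cref{thm:main}]
We prove \eqref{eq:main} with deviation $22\epsilon n$; rescaling $\epsilon$ then gives the theorem. Put $L=3\epsilon^{-2}\log m\geqslant2\epsilon^{-2}$. We may assume $L\leqslant\epsilon^2n$, since otherwise the bound is trivial. Let $k=\lceil n/L\rceil$, so that $n\leqslant kL\leqslant(1+\epsilon)n$.

Call an event \emph{likely} if it fails with probability at most $C\e^{-c\epsilon^2n/L}$, which is the required order. If
\begin{equation}\label{eq:mgf}
\E\e^{\theta W}\leqslant\e^{64\theta^2Ln}\quad\text{for }|\theta|\leqslant1/(4L),
\end{equation}
then $|W|\leqslant\epsilon n$ is likely, by taking $\theta=\pm\epsilon/(128L)$.

\emph{Construction.} Cut $k$ consecutive blocks from the start of $X_1,X_2,\ldots$. Their lengths $\ell_i$ are IID geometric with mean $L$, independent of $X$. Let $\tilde n=\sum_i\ell_i$, and let $\tilde N$ be the counts of $X_1,\ldots,X_{\tilde n}$. Let $a_i,b_i$ be the first and last states of block $i$, and $\cS=(a_i,b_i)_{i\leqslant k}$. The probability that the blocks are $\gamma_1,\ldots,\gamma_k$ equals $\prod_iK(\gamma_i)$ times a function of their endpoints. So, given $\cS$, the blocks are independent bridges. Write $t_i$ for the function $t$ of bridge $i$.

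Given $X$ and the lengths, draw $\Lambda_{i,x}$ as in \Cref{lem:mix}, independently for all $i,x$. Put
\[
\Lambda_x=\sum_i\Lambda_{i,x},\qquad\mu(x)=\Lambda_x\Big/\sum_y\Lambda_y ,
\]
with $\mu=\pi$ if the denominator is zero. Given all this, draw $Y_1,Y_2,\ldots$ IID from $\mu$, and an independent Poisson variable $\nu$ with mean $\sum_y\Lambda_y$. Let $Z$ be the counts of $Y_1,\ldots,Y_\nu$. Given $\cS$, the vector $Z$ has the law of $(\sum_iZ_{i,x})_x$, where the $Z_{i,x}$ are independent and distributed as in \Cref{lem:mix}.

\emph{Fluctuations of the chain.} By \Cref{prop:diff}, $\tilde n-kL$ satisfies \eqref{eq:mgf}. So it is likely that
\begin{equation}\label{eq:s1}
|h(N)-h(\tilde N)|\leqslant|\tilde n-n|\leqslant2\epsilon n .
\end{equation}
Next let $W=h(\tilde N)-\E[h(\tilde N)\mid\cS]$. Apply \Cref{prop:diff} to the blocks given $\cS$, with length as size. By conditional independence,
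\[
\E\e^{\theta W}\leqslant\E\prod_i\E[\cosh(2\theta\ell_i)\mid\cS]=\E\prod_i\cosh(2\theta\ell_i).
\]
The lengths are unconditionally IID geometric, so \eqref{eq:mgf} holds. It is therefore likely that
\begin{equation}\label{eq:s2}
|h(\tilde N)-\E[h(\tilde N)\mid\cS]|\leqslant\epsilon n .
\end{equation}
The case $h_x(r)=r$ shows that $\E[\tilde n\mid\cS]\leqslant4n$ is likely.

\emph{The endpoints.} The transition from $a_i$ to $b_i$ has the $\pi$-reversible kernel $R=L^{-1}\sum_{j\geqslant0}(1-1/L)^jP^j$. Since $R(a,b)R(b,a)=G(a,b)^2/L^2$ and $G(x,x)\leqslant L$,
\[
\e^{D(a,b)}\leqslant\frac1{R(a,b)R(b,a)} .
\]
Summing over the endpoints gives $\E\prod_iR(a_i,b_i)^{-1}=m^k$. By stationarity and reversibility, the sequence of endpoints has the same law when read backwards, so also $\E\prod_iR(b_i,a_i)^{-1}=m^k$. By Cauchy--Schwarz, $\E\exp(\frac12\sum_iD(a_i,b_i))\leqslant m^k$. Markov's inequality shows that the $\cS$-measurable event
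\[
\mathcal G=\Big\{\E[\tilde n\mid\cS]\leqslant4n,\ \ \sum_iD(a_i,b_i)\leqslant4k\log m\Big\}
\]
is likely.

\emph{Comparison of means.} Given $\cS$, both $\tilde N_x$ and $Z_x$ are distributed as sums of $k$ independent terms, which can be coupled by \Cref{lem:mix}. As $h$ is additive, we may use a separate coupling for each $x$. On $\mathcal G$, \Cref{lem:total}, Cauchy--Schwarz and $k\leqslant2n/L$ give
\begin{align}
\big|\E[h(\tilde N)-h(Z)\mid\cS]\big|&\leqslant\sum_{i,x}(t_i(x)-g(x))_+\notag\\
&\leqslant2k+\sqrt{32nk\log m}\leqslant7\epsilon n.\label{eq:s3}
\end{align}

\emph{Fluctuations of the IID sample.} Since $1+g(x)\leqslant L$, \Cref{lem:mix} and \Cref{prop:diff} give, for $|\theta|\leqslant1/(4L)$,
\[
\E[\cosh(2\theta Z_{i,x})\mid\cS]\leqslant1+16\theta^2L\,t_i(x).
\]
On $\mathcal G$ we have $\sum_{i,x}t_i(x)\leqslant4n$. Applying \Cref{prop:diff} to the $Z_{i,x}$ gives \eqref{eq:mgf} conditionally on $\cS$. So it is likely that
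\begin{equation}\label{eq:s4}
|h(Z)-\E[h(Z)\mid\cS]|\leqslant\epsilon n .
\end{equation}

By \eqref{eq:s1}--\eqref{eq:s4}, it is likely that $|h(N)-h(Z)|\leqslant11\epsilon n$. For $h_x(r)=r$ this reads $|n-\nu|\leqslant11\epsilon n$. Finally, $|h(Z)-h(N')|\leqslant|n-\nu|$.
\end{proof}

\subsection{A Product Bound for Unseen States}

We turn to \Cref{thm:tail}. After adding independent random loops and thinning, the unseen states become independent given a Gaussian field. This is a form of the isomorphism between loop ensembles and the free field~\cite{LeJan}; related isomorphisms were applied to cover times in~\cite{DLP,Zhai}. \Cref{prop:holder} then separates the states. The remaining one-dimensional estimate holds for every variance, which is why no mixing parameter appears.

\begin{lemma}[One State]\label{lem:one}
There is an absolute $s_0\geqslant1$ with the following property. If $s\geqslant s_0$, $g>0$, $\beta\geqslant\max(\e^s,\e^{s/2}\sqrt g/7)$ and $\zeta$ is standard normal, then
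\[
\mathcal I:=\E\exp\Big(-\frac\beta g\e^{-g\zeta^2/2}\Big)\leqslant\e^{-(1+s)/g}.
\]
\end{lemma}
\begin{proof}
Put $Q=g\zeta^2/2$. All limits below are as $s\to\infty$, uniformly over the stated range of $g$.

\emph{Case $g\leqslant\sqrt s$.} The density of $Q$ is at most $(gy)^{-1/2}\e^{-y/g}$. With $f(r)=\e^{-r}+r-1$,
\[
\e^{(1+s)/g}\mathcal I\leqslant\int_0^\infty(gy)^{-1/2}\e^{-f(y-s)/g}\,dy .
\]
For $y\leqslant s/2$ we have $\e^{-f(y-s)/g}\leqslant\sqrt{g/f(-s/2)}$, so this range contributes at most $\sqrt{2s/f(-s/2)}$. Since $f(r)\geqslant c\min(r^2,|r|)$, the rest contributes at most $C(\sqrt g+g)/\sqrt{gs}$. Both terms tend to $0$.

\emph{Case $\sqrt s\leqslant g\leqslant s^3$.} Put $y_0=s-4\log s$. On $\{Q\leqslant y_0\}$ the integrand of $\mathcal I$ is at most $\e^{-s}$. The identity $\Pr[|\zeta|>z]=\e^{-z^2/2}\E\e^{-z|\zeta|}$ gives $\Pr[Q>y_0]\leqslant\e^{-y_0/g-c\delta}$, where $\delta=\min(1,\sqrt{y_0/g})\geqslant1/(2s)$. Hence
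\[
\e^{(1+s)/g}\mathcal I\leqslant\e^{(1+4\log s)/g-c\delta}+\e^{-s+2\sqrt s}.
\]
Both $(1+4\log s)/g$ and the last term are $o(\delta)$, so the right side is eventually below $1$.

\emph{Case $g\geqslant s^3$.} Since $\Pr[Q\leqslant1]\geqslant c/\sqrt g$,
\[
1-\mathcal I\geqslant\frac c{\sqrt g}\min\Big(1,\frac\beta g\Big)\geqslant\frac{c\min(s^{3/2},\e^{s/2}/7)}g .
\]
For large $s$ this is at least $(1+s)/g$.
\end{proof}

\begin{lemma}[Product Bound]\label{lem:product}
Let $N$ be the total counts of $k$ independent stationary runs of length $n$. Let $U$ be a set of at most $kn$ states. For $x\in U$ let $0<\theta_x\leqslant1$, $s_x\geqslant s_0$ and $\kappa_x=\theta_x\e^{-s_x}/(1+6\theta_x)$. Then
\[
\E\prod_{x\in U}\e^{-\theta_x\one\{N_x=0\}}(1-\kappa_x)^{N_x}\leqslant(kn)^{9k}\prod_{x\in U}\e^{-\kappa_x(1+s_x)}.
\]
\end{lemma}
\begin{proof}
Set $\kappa_x=0$ outside $U$, and now take
\[
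K(x,y)=(1-\tfrac1n)\sqrt{(1-\kappa_x)(1-\kappa_y)}\,S(x,y).
\]
Since $-I\preceq S\preceq I$, the matrix $G=(I-K)^{-1}$ satisfies
\begin{equation}\label{eq:G}
I/2\preceq G\preceq\diag\big(\min(1/\kappa_x,n)\big).
\end{equation}

\emph{Poisson paths.} Put $u=(kn)^{-3}$ and $v(x)=\sqrt{2u\pi(x)(1-\kappa_x)}$. Take a Poisson process of paths in which a path $\gamma$ from $a$ to $b$ has intensity $v(a)K(\gamma)v(b)/2$. Let $\mathcal R$ be the set of states it visits, and put
\[
\Xi=\E\exp\Big(-\sum_{x\in U}\theta_x\one\{x\notin\mathcal R\}\Big).
\]
The total intensity is $\langle v,Gv\rangle/2\leqslant un\leqslant1$. A path of length $n$ has intensity at least $(u/\e)\Pr[\gamma]\prod_x(1-\kappa_x)^{N_x(\gamma)}$, where $\Pr[\gamma]$ is its probability for the stationary chain. Restrict $\Xi$ to configurations of exactly $k$ paths, all of length $n$. This bounds the left side of the lemma by $\e\,k!\,(\e/u)^k\,\Xi$. As $\e^2k!(\e/u)^k\leqslant(kn)^{9k}$, it suffices to prove
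\begin{equation}\label{eq:goal}
\Xi\leqslant\e\prod_{x\in U}\e^{-\kappa_x(1+s_x)}.
\end{equation}

\emph{Gaussian representation.} Take an independent Poisson process of loops, in which $(x_1,\ldots,x_j,x_1)$ has intensity equal to its weight divided by $2j$. The total intensity is $-\frac12\log\det(I-K)$. By Jacobi's formula for minors, no loop meets a set $J$ with probability
\[
\Big(\frac{\det(I-K)}{\det(I-K)_{J^cJ^c}}\Big)^{1/2}=(\det G_{JJ})^{-1/2}.
\]
Keep each state missed by the loops independently with probability $2^{-1/2}$, and call the resulting set $\mathcal V$. Write $z=Gv$. By \eqref{eq:meet},
\begin{align*}
\Pr[J\subseteq\mathcal V\setminus\mathcal R]&=\det(2G_{JJ})^{-1/2}\e^{-\langle z_J,(G_{JJ})^{-1}z_J\rangle/2}\\
&=\E\prod_{x\in J}\e^{-\eta_x^2},
\end{align*}
where $\eta$ is Gaussian with mean $z$ and covariance $G-I/2$.

Put $\alpha_x=\theta_x\sqrt{2G(x,x)}=\theta_x/\Pr[x\in\mathcal V]$. Apply Jensen's inequality to $\mathcal V$, and then expand the product, to get
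\begin{align}
\Xi&\leqslant\E\prod_{x\in U}\e^{-\alpha_x\one\{x\in\mathcal V\setminus\mathcal R\}}\notag\\
&=\E\prod_{x\in U}\big(1-(1-\e^{-\alpha_x})\e^{-\eta_x^2}\big).\label{eq:gauss}
\end{align}

\emph{Fast modes.} Let $A$ be obtained from $G$ by truncating its eigenvalues at $2$. Since $\min(\frac1{1-y},2)\geqslant1+y$ on $[-1,1)$, we have $A\succeq I+K$. Thus $a_x:=A(x,x)\in[1,2]$. Write $\eta=z+\xi+\psi$, where $\xi$ and $\psi$ are independent centered Gaussian vectors with covariances $A-I/2$ and $G-A$. Define $g_x\geqslant0$ by $G(x,x)=a_x(1+g_x)$.

The covariance of $\xi$ is at most $\frac32I$ and has diagonal at least $\frac12$. So \Cref{prop:holder} applies to $\xi$ with $p_x=3$. For $y\in[0,1]$, convexity gives
\[
(1-(1-\e^{-\alpha})y)^3\leqslant1-(1-\e^{-3\alpha})y\leqslant1-\frac{3\alpha y}{1+3\alpha}.
\]
Also $\E\e^{-(\xi_x+r)^2}=(2a_x)^{-1/2}\e^{-r^2/(2a_x)}$. Integrating out $\xi$ in \eqref{eq:gauss} therefore gives
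\[
\Xi\leqslant\E\exp\Big(-\sum_{x\in U}b_x\e^{-(\psi_x+z_x)^2/(2a_x)}\Big),
\]
where
\[
b_x=\frac{\theta_x\sqrt{1+g_x}}{1+6\theta_x\sqrt{1+g_x}}\leqslant\frac16 .
\]
The function $\e^{-r^2/(2a_x)}$ is $1$-Lipschitz, and $\sum_Ub_x|z_x|\leqslant\frac16\sqrt{kn}\cdot n\sqrt{2u}\leqslant1$. So we may delete $z$ at the cost of a factor $\e$.

\emph{Slow modes.} Put $\beta_x=b_x/\kappa_x$. Clearly $\beta_x\geqslant\e^{s_x}$. By \eqref{eq:G}, $1+g_x\leqslant1/\kappa_x$, so also
\[
\frac{\beta_x}{\sqrt{1+g_x}}\geqslant\frac1{\kappa_x/\theta_x+6\sqrt{\kappa_x}}\geqslant\frac{\e^{s_x/2}}7 .
\]
A state with $g_x=0$ has $\psi_x=0$ and contributes the factor $\e^{-b_x}\leqslant\e^{-\kappa_x(1+s_x)}$. On the other states of $U$, the vector $\psi$ has variances $a_xg_x\geqslant g_x$ and covariance at most $\diag(1/\kappa_x)$. So \Cref{prop:holder} applies with $p_x=1/(\kappa_xg_x)$. By \Cref{lem:one}, the factor of $x$ is
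\[
\Big(\E\exp\Big(-\frac{\beta_x}{g_x}\e^{-g_x\zeta^2/2}\Big)\Big)^{\kappa_xg_x}\leqslant\e^{-\kappa_x(1+s_x)}.
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Lower Tail of the Missing Mass}

We next show that pushing the probabilities of missing the states below their Poisson values requires conditioning on a rare event. \Cref{lem:product} covers states with at least $s_0$ expected visits. The others are brought into this range by superposing independent runs.

\begin{lemma}[Cost of Beating the Poisson Law]\label{lem:cost}
Let $\mathcal E$ be an event for $X_1,\ldots,X_n$ of probability $\e^{-H}>0$. Put $t_x=\E[N_x\mid\mathcal E]$, $q_x=\Pr[N_x=0\mid\mathcal E]$ and $r_x=(1-q_x\e^{t_x})_+$. Then
\[
\sum_x\e^{-t_x}r_x^2\leqslant C(H+\log n).
\]
\end{lemma}
\begin{proof}
Fix $k$ and let $U=\{x:kt_x\geqslant s_0,\ r_x>0\}$. Since $\sum_xt_x=n$, we have $|U|\leqslant kn$. On $U$ take
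\[
s_x=kt_x,\quad\delta_x=1-(1-r_x)^k,\quad\theta_x=\delta_x/14 .
\]
In \Cref{lem:product}, restrict the expectation to the event that all $k$ runs lie in $\mathcal E$, and apply Jensen's inequality. Using $-\log(1-\kappa_x)\leqslant\kappa_x+\kappa_x^2$, we obtain
\[
\sum_{x\in U}\big(\kappa_x-\kappa_x^2s_x-\theta_xq_x^k\big)\leqslant k(H+9\log(kn)).
\]
Here $\kappa_x-\kappa_x^2s_x\geqslant\e^{-s_x}(\theta_x-7\theta_x^2)$ and $q_x^k=\e^{-s_x}(1-\delta_x)$. Hence
\begin{equation}\label{eq:k}
\sum_{x\in U}\e^{-kt_x}\delta_x^2\leqslant28k(H+9\log(kn)).
\end{equation}
The choice $k=1$ handles the states with $t_x\geqslant s_0$.

For the others, note that $r_x\leqslant1-q_x\leqslant t_x$. Let $k=2^j$ with $j\geqslant1$, and consider the states with $s_0\leqslant kt_x<2s_0$ and $r_x>0$. They satisfy $\delta_x\geqslant\frac12\min(1,kr_x)\geqslant kr_x/(4s_0)$. By \eqref{eq:k}, their sum of $r_x^2$ is at most $C(H+\log(kn))/k$. Summing over $j$ finishes the proof.
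\end{proof}

\begin{proof}[Proof of \Cref{thm:tail}]
Apply \Cref{lem:cost} to $\mathcal E=\{M_w\leqslant M_w^*-\epsilon\}$, which we may assume has positive probability. Choose $\lambda>0$ with $\sum_x\log_+(w(x)/\lambda)=n$. Since $\log_+y\leqslant y$, we have $\lambda\leqslant1/n$. Put $\beta_x=w(x)/\lambda$ and $y_x=\sqrt{\beta_x}\,\e^{-t_x/2}$. We claim that
\begin{equation}\label{eq:site}
\beta_xq_x+t_x\geqslant\min(\beta_x,1)+\log_+\beta_x-2y_xr_x .
\end{equation}
Drop the index, and note that $\beta q\geqslant y^2(1-r)$. If $\beta\leqslant1$, use $y^2+t\geqslant\beta$ and $y\leqslant1$. If $\beta>1$, add the inequalities $\beta q\geqslant y^2(1-r)^2\geqslant2y(1-r)-1$ and $t=\log\beta-2\log y\geqslant\log\beta-2y+2$.

The distribution $\mu(x)=n^{-1}\log_+\beta_x$ shows that $M_w^*\leqslant\lambda\sum_x\min(\beta_x,1)$. Multiply \eqref{eq:site} by $\lambda$ and sum over $x$. By Cauchy--Schwarz and \Cref{lem:cost},
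\begin{align*}
\E[M_w\mid\mathcal E]&\geqslant M_w^*-2\sqrt\lambda\sum_x\sqrt{w(x)}\,\e^{-t_x/2}r_x\\
&\geqslant M_w^*-C\sqrt{(H+\log n)/n}.
\end{align*}
The left side is at most $M_w^*-\epsilon$, so $H\geqslant cn\epsilon^2-\log n$.
\end{proof}

\subsection{Proofs of the Applications}\label{sec:apps}

\begin{proof}[Proof of \Cref{cor:transfer}]
Changing one $Y_i$ changes $h(N')$ by at most $2$. McDiarmid's inequality, applied given $\mu$, yields $\Pr[|h(N')-\bar h(\mu)|>\epsilon n]\leqslant2\e^{-\epsilon^2n/2}$. Combine this with \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of \Cref{cor:profile}]
Let $A(r)=\#\{x:N_x\geqslant r\}$, and define $A'$ from $N'$. The distance in question equals $\sum_{r=1}^n|A(r)-A'(r)|$. Split $\{1,\ldots,n\}$ into $O(\epsilon^{-1}\log n)$ intervals, the one starting at $r$ having length $\lceil\epsilon r\rceil$ (the last may be shorter). On an interval $I=[r,r']$,
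\begin{multline*}
\sum_I|A-A'|\leqslant\Big|\sum_I(A-A')\Big|\\
+\epsilon r\big(A(r)-A(r')+A'(r)-A'(r')\big).
\end{multline*}
The last terms add up to at most $2\epsilon n$. The first terms add up to the maximum of $h(N)-h(N')$ over $2^{O(\epsilon^{-1}\log n)}$ additive statistics, one for each choice of a sign per interval. Take a union bound in \eqref{eq:main} with $\epsilon=C(\log m\log n/n)^{1/5}$. If this exceeds $1$, the claim is trivial.
\end{proof}

\begin{proof}[Proof of \Cref{cor:chao}]
We may assume $\Delta<n$. The right side is at most $n^2/2$ and $f_0\geqslant m-n$, so we may also assume $m\leqslant n^2$. Apply \Cref{cor:transfer} to $f_0,f_1,f_2$ with $\epsilon=\Delta/(2n)$. If the constant in $\Delta$ is large, all three are within $\Delta$ of their IID means under the same $\mu$, except with probability $n^{-5}$. Now use \eqref{eq:chao}. By \Cref{rem:start}, a fixed starting vertex costs a factor of at most $n^4$.
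\end{proof}

\begin{proof}[Proof of \Cref{prop:center}]
Put $\delta=n^{-1/4}$ and $B_0=\{x:\pi(x)<\delta/n\}$. Split the other states into nonempty classes $B_1,\ldots,B_J$, with $J\leqslant C\delta^{-1}\log n$, on each of which $\pi$ varies by a factor of at most $1+\delta$. At each step the chain draws from $\pi$ with probability $1/n$, and otherwise from $\pi$ conditioned on the current class. This chain is reversible. Given its sequence of classes, its states are independent.

Let $\mu$ attain $M_\pi^*$, and put $n_j=\lceil(1-\delta)n\mu(B_j)\rceil$ for $j\geqslant1$. For large $n$ we have $\sum_jn_j\leqslant n$. Let $\mathcal A$ be the event that the first $n_1$ samples lie in $B_1$, the next $n_2$ in $B_2$, and so on. Then $\Pr[\mathcal A]\geqslant\e^{-1}(\delta/n^2)^J$. Given $\mathcal A$, the expected mass seen in $B_j$ is at least
\begin{multline*}
\pi(B_j)\big(1-\e^{-n_j/((1+\delta)|B_j|)}\big)\\
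\geqslant\frac{1-\delta}{(1+\delta)^2}\sum_{x\in B_j}\pi(x)(1-\e^{-n\mu(x)}),
\end{multline*}
by concavity of $1-\e^{-y}$. The corresponding sum over $B_0$ is at most $\delta$. Hence $\E[M_\pi\mid\mathcal A]\leqslant M_\pi^*+4\delta$. Markov's inequality gives $\Pr[M_\pi\leqslant M_\pi^*+5\delta\mid\mathcal A]\geqslant\delta/2$, and the claim follows.
\end{proof}

\section{Conclusion}

For additive statistics of the counts, a reversible chain behaves like an IID source with a random distribution, however slowly it mixes. Inequalities valid for all IID sources carry over, and the lower tail of the missing mass does so with the IID exponent. We do not know whether $\epsilon^4/\log m$ in \Cref{thm:main} can be improved to $\epsilon^2$, or whether the factor $n$ in \Cref{thm:tail} can be removed.

\end{document}
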